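# Fixed-Step EAGLE Needs Quadratically More Depth Than Padded Linear Transformers on Gaussian Low-Rank Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz et al. (2025) trained linear transformers to fill in a block of a low-rank matrix and extracted a cubic iteration, EAGLE. Their second-order guarantee rescales each step by the spectral norm of the current input, whereas the step sizes stored in a transformer are fixed. We determine how far fixed step sizes can go on their noiseless training distribution, a product of two Gaussian factors.

Fix the dimensions, let the visible block be $d\times n$ with rank $s\le\min(d,n)-2$, and put $k=\min(d,n)-s+1$. Over *all real step-size schedules*, the smallest population squared error of $L$ EAGLE steps is $\Theta(L^{-k/2})$. Over all depth-$L$ linear transformers it is $\Theta(L^{-k})$. This is attained with two heads and zero padding whose width does not depend on $L$. Both rates gain a factor $\log L$ when $d=n$. Fixed-step EAGLE therefore needs the square of the optimal depth. The proof rests on a sharp growth bound for compositions of odd cubics.

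## 1 Introduction

An algorithm read off from trained weights invites a comparison with everything else the layers could have computed. Lutz et al. (2025) find that linear transformers trained on block completion settle on almost diagonal weights, which implement a Newton–Schulz-type iteration. They call it EAGLE and prove that it converges at second order when each step is divided by the squared spectral norm of the iterate.

The network does not perform this division. Its weights are calibrated to the largest norms seen in training batches, and the authors attribute occasional loss spikes to inputs of unusually large norm. Within this weight pattern, training chooses two numbers per layer. This leads to our question.

> *If those numbers are chosen perfectly, is EAGLE the best use of depth for the loss it was trained on?*

**The Cost of Unbounded Inputs:** A product of Gaussian factors has singular values near zero as well as an exponential upper tail. A network must resolve the former without growing too fast on the latter. We show that depth $L$ resolves singular values down to order $1/L$, and no further.

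**A Square-Root Barrier:** EAGLE stops at order $1/\sqrt L$. Its degree is as large as that of any network of the same depth, so counting degrees cannot reveal this. The obstruction comes from repeatedly applying cubics to a single state.

**Summary of Contributions.** We consider noiseless Gaussian factors, fixed dimensions and population squared loss. Omitting a factor $\log L$ when $d=n$, we prove:

- *A lower bound for every schedule.* Fixed-step EAGLE has risk $\Omega(L^{-k/2})$, whatever the signs and sizes of its steps. An explicit schedule matches this when $k\ge3$.
- *A better algorithm.* For $k\ge3$, a padded two-head transformer of depth-independent width has risk $O(L^{-k})$.
- *Its optimality.* No linear transformer improves on this order, whatever its width or number of heads.

## 2 Related Work

*Iterations inside transformers.* Linear attention can run gradient descent and preconditioned variants (von Oswald et al., 2023; Ahn et al., 2023). The scalar-output form of EAGLE is the GD++ update of von Oswald et al. Fu et al. (2024), Vladymyrov et al. (2024) and Lutz et al. (2025) obtain second-order convergence when the spectral scale is bounded or supplied. We study the expected loss when it is neither.

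*Depth lower bounds.* The closest earlier lower bound is that of Gatmiry et al. (2024). They show that order $\log\kappa$ layers are needed for regression on a bounded spectral interval with condition number $\kappa$, and order $\sqrt\kappa$ if the features are never updated. They also show that deep models can fail badly under distribution shift. Bordelon et al. (2025) derive depth scaling laws in a solvable model of in-context regression. Our main lower bound allows feature updates and separates two classes with the same exponential degree.

*Newton–Schulz schedules.* Chen and Chow (2014) and Amsel et al. (2025) optimize polynomial iterations on a known spectral interval. Our schedule perturbs the classical Chebyshev triple-angle recursion to handle unbounded spectra.

*Weighted approximation.* Under the weight $e^{-|t|}$, polynomials of degree $N$ resolve features of size about $1/\log N$ (Freud et al., 1978; Lubinsky, 2007; Bizeul and Klartag, 2025; Koehler and Wu, 2025). This known phenomenon underlies Theorem 2(a), and Lemma 5 is a version of the classical Szegő argument for it. The square-root barrier of Proposition 7 and the depth-independent width in Theorem 2(b) do not follow from these degree estimates.

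## 3 Method

**Block completion setup.** Fix $d',n'\ge1$, a rank $1\le s\le\min(d,n)$ and a covariance $\Sigma\succ0$. Let
$$
X=\begin{bmatrix}A&C\\B&D\end{bmatrix}=\begin{bmatrix}U\\U'\end{bmatrix}\begin{bmatrix}V\\V'\end{bmatrix}^{\top},
$$
where $U,U',V,V'$ have $d,d',n,n'$ rows, all independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^s$. This is the noiseless distribution of Lutz et al., with their scale factor absorbed into $\Sigma$. A predictor $\hat D(A,B,C)$ has risk $\mathcal R=\mathbb E\|\hat D-D\|_F^2$. For $0<\delta\le1$, put
$$
k=\min(d,n)-s+1,\qquad \psi(\delta)=\begin{cases}\delta^k,&d\ne n,\\ \delta^k\log(e/\delta),&d=n.\end{cases}
$$
Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions and $\Sigma$.

**Linear-attention transformer.** The prompt is $X$ with $D$ set to zero, possibly padded with zero columns. Write $\bar Z$ for the first $d$ rows of $Z$. The masked layer of Lutz et al. is
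$$
Z\mapsto Z+\sum_h ZW_{QK}^h\bar Z^\top\bar ZW_{VP}^h .
$$
Weights are arbitrary real matrices that may vary between layers. The prediction is a fixed linear function of the final state, so it is a polynomial of degree at most $3^L$ in the prompt.

**Fixed-step EAGLE.** Start from $(A_0,B_0,C_0,D_0)=(A,B,C,0)$. For real numbers $\eta_\ell,\gamma_\ell$ that do not depend on the input, iterate
$$
\begin{aligned}
A_{\ell+1}&=A_\ell-\eta_\ell A_\ell A_\ell^\top A_\ell,& C_{\ell+1}&=C_\ell-\gamma_\ell A_\ell A_\ell^\top C_\ell,\\
B_{\ell+1}&=B_\ell-\eta_\ell B_\ell A_\ell^\top A_\ell,& D_{\ell+1}&=D_\ell+\gamma_\ell B_\ell A_\ell^\top C_\ell,
\end{aligned}
$$
and return $D_L$. Up to the sign of the read-out, this is the diagonal weight family reported by Lutz et al. in their unconstrained regime. The schedule may depend on $L$ and on the distribution.

**Scalar filters.** Let $A=PSQ^\top$ be a thin SVD and $W_*=BA^\dagger$. A predictor has *filter* $q$ if $D-\hat D=W_*Pq(S)P^\top C$, where $q$ is an even polynomial with $q(0)=1$. The filter of EAGLE is (§A.1)
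$$
q(t)=\prod_{\ell<L}\bigl(1-\gamma_\ell x_\ell(t)^2\bigr),\qquad x_0(t)=t,\quad x_{\ell+1}=f_\ell(x_\ell),\quad f_\ell(x)=x-\eta_\ell x^3. \tag{1}
$$

## 4 Algorithms

Both constructions use a small constant $\varepsilon>0$, fixed in Lemma 6.

**Algorithm 1: retuned EAGLE.** Put $e_j=3^{J-j}/(\varepsilon\sqrt{j+1})$ for $0\le j\le J$. For each $j=0,\dots,J-1$, run $k$ steps with $\gamma=4/(3e_j^2)$. Use $\eta=0$ in the first $k-1$ steps and $\eta=\gamma$ in the last. The depth is $kJ$.

**Algorithm 2: cube and rotate.** Start from $z=1$ and apply $z\leftarrow z^3(1+i\varepsilon t/3^j)$ for $j=J-1,\dots,0$. The result and the associated filter are
$$
z(t)=\prod_{j=0}^{J-1}\Bigl(1+\frac{i\varepsilon t}{3^j}\Bigr)^{3^j},\qquad q(t)=\Bigl(\frac{\operatorname{Im}z(t)}{J\varepsilon t}\Bigr)^k. \tag{2}
$$
Section B.1 implements this filter with $3kJ$ real two-head layers.

## 5 Evaluation of EAGLE

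### 5.1 Fixed step sizes

**Theorem 1.** Let $L\ge1$.

(a) Every $L$-step schedule of real step sizes has $\mathcal R\gtrsim\psi(L^{-1/2})$.

(b) If $k\ge3$, some $L$-step schedule has $\mathcal R\lesssim\psi(L^{-1/2})$.

*Mechanism.* A cubic step can shrink an interval by a factor of at most three. To gain resolution, a schedule must shrink its working interval slightly faster, by $3(1+\tau)$. Values near a critical point then leave the interval and grow at a rate of order $\operatorname{arccosh}(1+\tau)\asymp\sqrt\tau$. Gaining a constant factor in $L$ steps requires $\tau\gtrsim1/L$ at some step, which produces the square root. The proof shows that idle steps, negative steps and cancellation through the $\gamma_\ell$ cannot avoid this cost.

### 5.2 General weights

**Theorem 2.** Let $L\ge1$.

(a) Every depth-$L$ linear transformer has $\mathcal R\gtrsim\psi(1/L)$.

(b) If $k\ge3$, a depth-$L$ transformer with two heads per layer and width at most $(4k+1)(n+n')$ has $\mathcal R\lesssim\psi(1/L)$.

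*Mechanism.* Each factor of $z$ in (2) adds $\varepsilon$ to the frequency at the origin. The factors begin to grow on geometrically separated scales, so their product stays below $e^{4\varepsilon|t|}$ for every $J$.

*Where the error occurs.* If $\mathcal R\le1$ and $L$ is large, both lower bounds also hold for the loss restricted to prompts with $\|A\|_2\le1$ (§B.3). Controlling rare large inputs thus forces errors on bounded ones.

*Positioning.* For the training dimensions $d=n=18$ and $s=10$, we have $k=9$.

| Predictor | Population risk |
|---|---|
| Best fixed-step EAGLE | $\Theta(L^{-9/2}\log L)$ |
| Best padded linear transformer | $\Theta(L^{-9}\log L)$ |
| EAGLE given each input's spectral norm (§B.1) | $O((4/9)^L)$ |

**Take-away.** For $k\ge3$, the least depths needed to reach a small target risk satisfy $L_{\rm EAGLE}\asymp L_{\rm optimal}^2$. No fixed-weight linear transformer matches the population rate of the normalized algorithm.

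## 6 Conclusions

On noiseless Gaussian low-rank completion with $k\ge3$, retuning EAGLE can achieve exactly half of the optimal depth exponent. A second head and a fixed amount of workspace achieve the full exponent.

*Limitations.* The results concern exact arithmetic, population loss and growing depth at fixed dimensions. They make no numerical prediction for the four-layer models of Lutz et al., and they are compatible with fast convergence on bounded inputs. We do not treat noise. Whether unpadded networks with non-diagonal weights can attain $\psi(1/L)$ remains open.

## A Methodological Details

We use the following classical facts.

- *Polynomial inequalities* (Borwein and Erdélyi, 1995). If $\deg p\le N$ and $|p|\le m$ on $[-Y,Y]$, then $|p'|\le N^2m/Y$ there (Markov) and $|p'(0)|\le Nm/Y$ (Bernstein). The coefficient of $t^N$ has modulus at most $2^{N-1}m/Y^N$ (Chebyshev).
- *Koebe's theorems* (Pommerenke, 1992). Let $F$ be analytic and injective on the unit disc, with $F(0)=0$ and $F'(0)=1$. Its image contains the open disc of radius $1/4$, and $|z|/(1+|z|)^2\le|F(z)|\le|z|/(1-|z|)^2$.
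- *Subharmonic functions* (Ransford, 1995). The maximum of a subharmonic function on $|z|\le y$ is convex in $\log y$. A continuous nonnegative subharmonic function of logarithmic growth on $\mathbb C$ is bounded in each half-plane by the Poisson integral of its boundary values.

### A.1 From weights to filters

For odd polynomials $f$ and even polynomials $p$, define column blocks, or *registers*,
$$
[f]=\begin{bmatrix}I\\W_*\end{bmatrix}Pf(S)Q^\top,\qquad
\langle p\rangle=\begin{bmatrix}Pp(S)P^\top C\\W_*P(p(S)-p(0)I)P^\top C\end{bmatrix}.
$$
Almost surely $B=W_*A$, $D=W_*C$ and $C=PP^\top C$. The prompt is therefore $([t],\langle1\rangle)$.

Direct multiplication shows that a head with query $[f]$ and key $[g]$ sends the values $[h]$ and $\langle p\rangle$ to $[fgh]$ and $\langle fgp\rangle$. If $q(0)=1$, the negative of the bottom block of $\langle q\rangle$ is a predictor with filter $q$. This proves (1), which is also the telescoping identity of Lutz et al.

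Invertible linear recombinations of columns between layers are free. Indeed, a layer acting on $ZE$ is simulated on $Z$ by the weights $EW_{QK}E^\top$ and $EW_{VP}E^{-1}$.

### A.2 Coordinates for the data

The Gaussian density dominates a constant multiple of an isotropic Gaussian density. For lower bounds we may thus assume that $\Sigma$ is scalar.

We use two standard Jacobians (see Edelman and Rao, 2005).

- Writing $U=PG$, with $P$ a uniform orthonormal frame and $G$ square, gives $dU\propto|\det G|^{d-s}\,dG\,dP$.
- The SVD of a square matrix has Jacobian proportional to $\Delta=\prod_{i<j}|\sigma_i^2-\sigma_j^2|$. We let the $\sigma_i$ be signed and unordered, which changes only a constant.

Apply the first formula to $U=PG$ and $V^\top=G'Q^\top$. Replace $G'$ by the variable $GG'$, with Jacobian $|\det G|^{-s}$. Take the SVD of $GG'$ and absorb its rotations into $P,Q,G$. Then $V^\top=G^{-1}SQ^\top$ with $S=\operatorname{diag}(\sigma)$. Finally put $\tilde B=U'G^{-1}S$ and $\tilde C=GV'^\top$. We obtain
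$$
A=PSQ^\top,\quad B=\tilde BQ^\top,\quad C=P\tilde C,\quad D=\tilde BS^{-1}\tilde C .
$$
The frames are independent of $(\sigma,G,\tilde B,\tilde C)$, whose density is proportional to
$$
\Delta\,|\det S|^{n-s-d'}|\det G|^{d-n-s+d'-n'}
e^{-c(\|G\|_F^2+\|G^{-1}S\|_F^2+\|\tilde BS^{-1}G\|_F^2+\|G^{-1}\tilde C\|_F^2)}. \tag{3}
$$
Restrict $\sigma_1,\dots,\sigma_{s-1}$ to fixed disjoint closed intervals of positive length in $[1/2,1]$. Write $t=\sigma_s$ and $\Delta_t=\prod_{i<s}|\sigma_i^2-t^2|$.

**Lemma 3.** There is a constant $b\ge1$ with the following property. Let $gh=|t|$ with $0<g,h\le\max(1,\sqrt{|t|})$. Suppose that, in modulus, the entries in the last row of $\tilde C$ are at most $2g$, those in the last column of $\tilde B$ are at most $2h$, and all others are at most $1$. Then the integral of (3) over
$$
G\in\mathcal G_g=\{\operatorname{diag}(1,\dots,1,g)E:\ \|E-I\|_2\le1/2\}
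$$
is $\gtrsim\Delta_t\,g^{d-n'}h^{n-d'}|t|^{-s}e^{-b|t|}$.

*Proof.* On this set the four squared norms in (3) are $O(1+|t|)$. Also $|\det G|\asymp g$, $|\det S|\asymp|t|$, $\Delta\asymp\Delta_t$ and $dG=g^s\,dE$. Multiply these estimates and use $|t|=gh$. ∎

**Lemma 4.** A predictor with filter $q$ satisfies
$$
\mathcal R\gtrsim\int_0^\infty q(t)^2\,\frac{\psi(\min(t,1))}{t}\,e^{-bt}\,dt .
$$

*Proof.* The first entry of the error is $\sum_i\tilde B_{1i}\tilde C_{i1}q(\sigma_i)/\sigma_i$. Integrate its square over the box in Lemma 3. Cross terms vanish by sign symmetry, leaving $\gtrsim q(t)^2g^{n'}h^{d'}$. The integral of $\Delta_t$ over the other singular values is $\gtrsim1$, uniformly in $t$. Hence $\mathcal G_g$ contributes $\gtrsim q(t)^2g^dh^nt^{-s}e^{-bt}$.

For $t\ge1$, take $g=h=\sqrt t$. For $t<1$, sum over $g=4^{-j}\in[t,1]$. These sets $\mathcal G_g$ are disjoint, and $\sum_g g^dh^nt^{-s}\gtrsim\psi(t)/t$. ∎

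### A.3 An extrapolation bound

**Lemma 5.** Fix $p,b,c_0>0$. There is $c>0$ such that, whenever $N\ge4$, $0<\delta\le1$ and $\delta\log N\le c_0$, every real polynomial $q$ of degree at most $N$ with $q(0)=1$ satisfies
$$
\int_{\delta\le|t|\le N\delta}q(t)^2w(t)\,dt\ge c\delta,\qquad
w(t)=(\delta/|t|)^p\exp\bigl(-b|t|-\delta^{-1}\mathbf 1_{|t|>1}\bigr).
$$

*Proof.* Passing to the even part of $q$ does not increase the integral. So write $q(\delta u)=r(u^2)$, with $m=\deg r\le N/2$.

Put $a=(N-1)/(N+1)$ and $\phi(z)=\frac14(N+1)^2(z-a)(z^{-1}-a)$. The polynomial $z^mr(\phi(z))$ equals $a^m\ge e^{-2}$ at $z=a$. On the unit circle $\phi=u^2\in[1,N^2]$, and the Poisson kernel at $a$ equals $N/u^2$. Subharmonicity of the log-modulus gives
$$
\int_1^N\log\bigl(q(\delta u)^2\bigr)\,\mu(u)\,du\ge-4,\qquad
\mu(u)=\frac{2N}{\pi u\sqrt{(u^2-1)(N^2-u^2)}},
$$
where $\mu$ is a probability density.

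On $[1,2]$, $[2,N/2]$ and $[N/2,N]$, this density is respectively $O((u-1)^{-1/2})$, $O(u^{-2})$ and $O(N^{-3/2}(N-u)^{-1/2})$. Thus $\int\mu^{3/2}=O(1)$, so $\int\mu\log\mu\le O(1)$. Also the mass beyond $x$ is $O(1/x)$. Therefore
$$
\int\log w(\delta u)\,\mu(u)\,du\ge-O(1+\delta\log N).
$$
Jensen's inequality, applied to $q(\delta u)^2w(\delta u)/\mu(u)$ under $\mu$, finishes the proof. ∎

## B Theoretical Analyses

### B.1 Analysis of the algorithms

**Lemma 6.** Let $k\ge3$. There is a constant $\varepsilon>0$ such that, for $0<\delta\le1$, every filter with
$$
|q(t)|\le\bigl(\min(1,\delta/t)\,e^{4\varepsilon t}\bigr)^k\qquad(t>0)
$$
has $\mathcal R\lesssim\psi(\delta)$.

*Proof.* Put $m=\sigma_{\min}(U)\sigma_{\min}(V)$. Since $W_*=U'U^\dagger$ and $C=A(V^\top)^\dagger V'^\top$,
$$
\|D-\hat D\|_F\le\|U'\|_F\|V'\|_F\,\max_i\sigma_i|q(\sigma_i)|/m. \tag{4}
$$
The nonzero singular values satisfy $m\le\sigma_i\le(\|U\|_F^2+\|V\|_F^2)/2$. For small $\varepsilon$, the exponential factor and the norms in (4) can therefore be absorbed by passing to a wider isotropic Gaussian law. Under that law,
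$$
\mathcal R\lesssim\mathbb E\min\{(\delta/m)^2,(\delta/m)^{2k}\}.
$$
The quantity $\|U^\dagger\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Each squared distance is a scaled $\chi^2_{d-s+1}$ variable. Thus $\Pr(\sigma_{\min}(U)\le t)\lesssim t^{d-s+1}$, and similarly for $V$. Independence gives $\Pr(m\le t)\lesssim\psi(t)$. Summing over dyadic ranges of $m$ yields
$$
\mathcal R\lesssim\sum_{j\ge0}4^j\psi(2^{-j}\delta)+\sum_{j\ge0}2^{-jk}\psi(\delta)\lesssim\psi(\delta).\qquad∎
$$

For bounded $L$, the zero predictor gives both upper bounds. We now assume that $L$ is large, and set any unused layers to zero.

**Proof of Theorem 1(b).** Use Algorithm 1 with $J=\lfloor L/k\rfloor$. Let $y_j(t)$ be the scalar state after $j$ groups of steps. The filter is $(y_J/t)^k$, and $w_j=y_j/e_j$ satisfies
$$
w_j=\sqrt{1+1/j}\,(3w_{j-1}-4w_{j-1}^3).
$$
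Put $g_j=\operatorname{arccosh}\max(1,|w_j|)$. Since $\sqrt{1+1/j}\le\cosh(j^{-1/2})$, we have $g_j\le3g_{j-1}+j^{-1/2}$.

If $0\le t\le e_j$, all preceding multipliers have modulus at most one. Then $|y_j|\le t$ and $g_j=0$. Using also $g_0\le t/e_0$, we get
$$
g_J\le\varepsilon t+\sum_{j\ge1:\,e_j<t}3^{J-j}j^{-1/2}\le\varepsilon t+\sqrt2\,\varepsilon\sum_{e_j<t}e_j\le4\varepsilon t .
$$
Lemma 6 applies with $\delta=e_J\asymp L^{-1/2}$. ∎

**Proof of Theorem 2(b).** Use Algorithm 2 with $J=\lfloor L/(3k)\rfloor$. For $x=\varepsilon t>0$, the bounds $\log(1+u^2)\le u^2$ and $\log(1+u^2)\le2\sqrt u$ give
$$
\log|z(t)|\le\sum_{3^j\ge x}\frac{x^2}{2\cdot3^j}+\sum_{3^j<x}\sqrt{3^jx}\le4x .
$$
The phase of $z(t)$ is $\sum_j3^j\arctan(x/3^j)\in[0,Jx]$. Hence $|\operatorname{Im}z|\le e^{4x}\min(1,Jx)$, and Lemma 6 applies with $\delta=1/(J\varepsilon)$.

It remains to implement the filter. Write $z=\alpha+it\beta$ and $|z|^2=1+tv$, with $\alpha,\beta$ even and $v$ odd. Put $y=t\beta$. Keep the registers
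$$
[t],\ [t\alpha],\ [t\beta],\ [v],\ [u],\ \langle\alpha\rangle,\ \langle\beta\rangle,
$$
starting from $\alpha=1$ and $\beta=v=u=0$. The map $z\mapsto z^3(1+i\theta t)$ takes three layers, with simultaneous assignments within each layer:

1. $u\leftarrow u+tv^2$.
2. $\alpha\leftarrow\alpha+(tv-4y^2)\alpha$, $\quad\beta\leftarrow3\beta+(3tv-4y^2)\beta$, $\quad v\leftarrow3v+tv(3v+u)$, $\quad u\leftarrow u-tv^2$.
3. $\alpha\leftarrow\alpha-\theta t^2\beta$, $\quad\beta\leftarrow\beta+\theta\alpha$, $\quad v\leftarrow v+\theta^2t+\theta^2t^2v$.

Apply the updates of $\alpha,\beta$ to both kinds of register. Each layer has an invertible linear part, and its other terms use at most two of the query–key products $tv$, $y^2$, $t^2$. By §A.1, two heads implement it. The initial copying is also an invertible column operation.

One pass produces $\langle\beta\rangle$ with $\beta(0)=J\varepsilon$. The updates of $\langle\alpha\rangle,\langle\beta\rangle$ are linear in these two registers. So initializing them at $\langle p\rangle,0$ produces $\langle\beta p\rangle$. Run $k$ passes, each with $4n+2n'$ fresh columns, and rescale the read-out. This gives (2). ∎

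***The normalized algorithm.*** Lutz et al. take $\gamma_\ell=3\eta_\ell=\|A_\ell\|_2^{-2}$, so that $\|A_{\ell+1}\|_2=\frac23\|A_\ell\|_2$. At each singular value $\sigma$ we have $0\le1-\gamma_\ell x_\ell^2\le1-\eta_\ell x_\ell^2$. Hence $0\le\sigma q(\sigma)\le x_L(\sigma)\le(2/3)^L\|A\|_2$. For $k\ge3$, (4) and the small-ball bound in Lemma 6 give $\mathcal R\lesssim(4/9)^L$.

### B.2 Analysis of arbitrary EAGLE schedules

For the polynomials in (1), define the subharmonic function
$$
\Phi(z)=\sum_{\ell<L}\log\bigl(1+|\gamma_\ell||x_\ell(z)|^2\bigr),\qquad T(y)=\max_{|z|\le y}\Phi(z).
$$
Note that $\log|q|\le\Phi$. The following proposition is the main step.

**Proposition 7.** There are absolute constants $c_1,L_0$ such that, if $L\ge L_0$ and $\Phi(t)\le|t|+L^3$ for all real $t$, then $T(y)\le c_1\sqrt L\,y$ for all $y\ge L^3$.

We assume these hypotheses throughout this subsection and put
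$$
\omega=\max_{y\ge L^3}T(y)/y .
$$
The maximum exists because $T$ grows logarithmically. We will show that if $\omega\gg\sqrt L$, then $T(y)/y$ can never fall far below $\omega$ after attaining it. This contradicts $T(y)/y\to0$.

***Useful definitions.*** Let
$$
M_\ell(\sigma)=\max_{t\in[-\sigma,\sigma]}|x_\ell(t)|,\qquad \hat M_\ell(y)=\max_{|z|\le y}|x_\ell(z)| .
$$
Cauchy's estimate gives $\hat M_\ell(y)\ge y$. Since $x_\ell$ is odd, $M_{\ell+1}=\max_{[0,M_\ell]}|f_\ell|$. The Bernstein and Chebyshev inequalities then give
$$
M_{\ell+1}\ge\max\{M_\ell/3,\ |\eta_\ell|M_\ell^3/4\}. \tag{5}
$$

Let $\rho_\ell$ be the largest $\rho$ such that $x_\ell$ is injective on $|z|<2\rho$. Then $\infty=\rho_0\ge\rho_1\ge\dots>0$.

Fill in the holes of the compact set $x_\ell(\{|z|\le y\})$ to obtain its polynomial hull. Let $\Omega_\ell(y)$ be the component of the hull's interior that contains $0$. It is simply connected. Let $r_\ell(y)$ be its conformal radius at $0$, that is, $|F'(0)|$ for a Riemann map $F$ from the unit disc with $F(0)=0$.

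**Lemma 8.**

(a) If $|z|\le\rho_\ell$, then $|z|/4\le|x_\ell(z)|\le4|z|$.

(b) If $y\ge R\ge\rho_\ell$, then $\hat M_\ell(y)\ge\hat M_\ell(R)(y/R)^3/256$.

(c) If $M_\ell(\sigma)\le m$ and $\sigma>6m$, then $\hat M_\ell(\sigma)\ge me^{\sigma/(6m)}$.

(d) $r_\ell(y)\ge\hat M_\ell(y/2)/2$ and $r_{\ell+1}(y)\ge\max\{r_\ell(y),\,|\eta_\ell|r_\ell(y)^3/128\}$.

*Proof.* (a) This follows from Koebe's growth theorem.

(b) Put $E(y)=\max_{|z|\le y}|x_\ell(z)-z|$. The ratio $E(y)/y^3$ is nondecreasing by the maximum principle. If $E(4\rho_\ell)<\rho_\ell$, then $|x_\ell'-1|<1$ on $|z|\le3\rho_\ell$. This would make $x_\ell$ injective there, contrary to the definition of $\rho_\ell$.

Hence $E(4R)\ge R$, and so $\hat M_\ell(R)\le2E(4R)$. For $y\ge4R$, use $2\hat M_\ell(y)\ge E(y)\ge E(4R)(y/(4R))^3$. For $y\le4R$, monotonicity suffices.

(c) Put $g=\max\{1,\log(\hat M_\ell(\sigma)/m)\}$. In either half-disc of radius $\sigma$, the arc has harmonic measure at most $\frac4\pi\arctan(|z|/\sigma)\le2|z|/\sigma$ at $z$. Thus $|x_\ell(z)|\le me^{2g|z|/\sigma}$. Cauchy's estimate at radius $\sigma/(2g)$ gives $1\le2egm/\sigma$. Therefore $g\ge\sigma/(6m)>1$.

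(d) Write $x_\ell(y\zeta)$ as the Riemann map composed with a self-map of the disc fixing $0$. Schwarz's lemma and Koebe's growth theorem give the first bound.

A polynomial maps the hull of a compact set into the hull of its image. Hence $f_\ell(\Omega_\ell)\subseteq\Omega_{\ell+1}$. Since $f_\ell'(0)=1$, Schwarz's lemma gives $r_{\ell+1}\ge r_\ell$. This proves the second bound if $|\eta_\ell|r_\ell^2\le128$.

Otherwise, $|f_\ell|\ge|\eta_\ell|r_\ell^3/128$ on the circle of radius $r_\ell/4$. The interior of that circle lies in $\Omega_\ell$. By Rouché's theorem, its image contains the open disc of radius $|\eta_\ell|r_\ell^3/128$. ∎

***Confining the real orbits.*** Define the contribution of the remaining layers by
$$
\Phi_\ell(x)=\sum_{j=\ell}^{L-1}\log\bigl(1+|\gamma_j|\,|f_{j-1}\circ\dots\circ f_\ell(x)|^2\bigr).
$$
We record three estimates. First, $\Phi_\ell\circ x_\ell\le\Phi$, so
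$$
\Phi_\ell\le\sigma+L^3\ \text{ on }[-M_\ell(\sigma),M_\ell(\sigma)],\qquad
\Phi_\ell\le T(y)\ \text{ on }|x|\le r_\ell(y)/4. \tag{6}
$$
The second bound uses the maximum principle and Koebe's quarter theorem.

Second, let $R\ge L^3$ and $|z|\le R\le\rho_{\ell-1}$. Lemma 8(a) gives $|x_j(z)|\le16|x_j(R)|$ for $j<\ell$. Therefore
$$
\Phi(z)-\Phi_\ell(x_\ell(z))\le\Phi(R)+6L\le3R. \tag{7}
$$

Third, let $R\ge\max(\rho_\ell,L^3)$ and $Y=\hat M_\ell(R)$. Apply (6) and Lemma 8(b),(d) with $y=26R(1+|x|/Y)^{1/3}$. They give $\Phi_\ell(x)\le26\omega R(1+|x|/Y)^{1/3}$. The Poisson kernel at $w$ is at most $4|w|/(\pi t^2)$ for $|t|\ge2|w|$. Thus, for $\Lambda>0$ and $|w|\le\Lambda Y/2$,
$$
\Phi_\ell(w)\le\max_{[-\Lambda Y,\Lambda Y]}\Phi_\ell+100\,\omega R\,\frac{|w|}{\Lambda Y}(1+\Lambda)^{1/3}. \tag{8}
$$

**Lemma 9.** For every $K\ge1$ there is $H=H(K)\ge4$ with the following property. Suppose $W=\omega/(4K)>H$, $R\ge L^3$ and $T(R)\ge\omega R/K$. Then some $\ell$ satisfies $\rho_\ell\le R\le\rho_{\ell-1}$, and every such $\ell$ satisfies
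$$
M_\ell(WR)\le\tfrac H4\hat M_\ell(R),\qquad \rho_{\ell-1}\le HR .
$$

*Proof.* If $R\le\rho_{L-1}$, then (7) with $\Phi_L=0$ gives $T(R)\le3R$, which is false. So the index exists.

By (7), some $|w|\le Y=\hat M_\ell(R)$ has $\Phi_\ell(w)\ge4WR-3R\ge3WR$. Choose $\Lambda=\Lambda(K)\ge2$ so that the last term of (8) is at most $WR$. Then $\Phi_\ell\ge2WR$ somewhere on $[-\Lambda Y,\Lambda Y]$. Since $WR+L^3<2WR$, (6) forces $M_\ell(WR)<\Lambda Y$.

Now put $\sigma=\min(\rho_{\ell-1},WR)\ge R$. By Lemma 8(a) and (5),
$$
M_\ell(\sigma)\ge\sigma(1+|\eta_{\ell-1}|R^2)/512,\qquad Y\le64R(1+|\eta_{\ell-1}|R^2).
$$
Hence $\sigma\le2^{15}\Lambda R$. Take $H=2^{15}\Lambda$. Since $W>H$, we must have $\sigma=\rho_{\ell-1}$. ∎

***Counting the active steps.*** Call step $\ell$ *active* if $|\eta_\ell|\ge(L\rho_\ell)^{-2}$. The next lemma shows that a confined state can shrink only by a factor of three per active step, with a constant *total* loss. This is where $\sqrt L$ enters.

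**Lemma 10.** For every $H\ge4$ there is $\lambda=\lambda(H)\ge44H$ with the following property. Let $L\ge2H^2$ and $W\ge H^5\lambda^4\sqrt L$. Suppose that, for $\ell_0\le\ell\le\ell_1$,
$$
M_\ell(W\rho_\ell)\le H\rho_\ell<\infty,\qquad \rho_{\ell-1}\le H\rho_\ell. \tag{9}
$$
If $\nu$ of the steps in $[\ell_0,\ell_1)$ are active, then
$$
3^\nu M_{\ell_1}(W\rho_{\ell_1})\ge\tfrac1{10}M_{\ell_0}(\sqrt W\rho_{\ell_0}).
$$

*Proof.* All indices below lie in $[\ell_0,\ell_1]$. Put $a_{\ell_0}=1$. Let $a_{\ell+1}=3a_\ell$ at active steps and $a_{\ell+1}=(1+1/L)a_\ell$ otherwise. The inactive steps contribute a total factor of at most $e$. Define $\xi_\ell(\sigma)=a_\ell M_\ell(\sigma)$. By Lemma 8(a) and (9),
$$
\xi_\ell(\sigma)\ge a_\ell\rho_\ell/4\ \text{ if }\sigma\ge\rho_\ell,\qquad
\xi_\ell(\sigma)\le Ha_\ell\rho_\ell\ \text{ if }\sigma\le W\rho_\ell. \tag{10}
$$
As long as $\sigma\le W\rho_\ell$, we have $\xi_{\ell+1}(\sigma)\ge\xi_\ell(\sigma)$. For active steps this is (5). For inactive steps, use $M_{\ell+1}\ge(1-H^2/L^2)M_\ell$.

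Given a level $\beta>0$, call an active step *low* if $\eta_\ell\ge4a_\ell^2/(3\beta^2)$, and *high* otherwise. Two rules hold.

- At a low step, $\xi_\ell\ge\beta\cosh\theta$ implies $\xi_{\ell+1}\ge4\xi_\ell^3/\beta^2-3\xi_\ell\ge\beta\cosh3\theta$.
- At a high step, $\xi_{\ell+1}\ge\min(2\xi_\ell,\beta)$. Indeed, $f_\ell(x)\ge2x/3$ for $0\le x\le\beta/(2a_\ell)$.

*Claim.* For large enough $\lambda(H)$: if $\rho_j>\lambda\rho_\ell$, $\sigma\le W\rho_\ell$ and $\xi_j(\sigma)\ge2\beta$, then $\xi_\ell(H\lambda\rho_\ell)\ge\beta$.

By monotonicity we may take $j$ to be the last index with $\rho_j>\lambda\rho_\ell$. Then $\rho_j\le H\lambda\rho_\ell$. If the claim fails, then $\xi_\ell(\rho_j)<\beta$. Applying (10) to $\sigma$ and to $\rho_j$ puts both $a_j\rho_j$ and $a_\ell\rho_\ell$ in $[2\beta/H,4\beta]$. Consequently $\xi_\ell(\sigma)\le4H\beta$ and $\xi_j(\rho_j)\ge\beta/(2H)$.

Suppose $[j,\ell)$ contains $m$ low and $m'$ high steps. The two rules give $\cosh(3^m)\le4H$ and $2^{m'}\le2H$. Thus $\rho_j/\rho_\ell\le2He\,3^{m+m'}$ is bounded in terms of $H$ alone. Choosing $\lambda$ above this bound proves the claim.

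Now put $\theta=L^{-1/2}$ and $\varphi_j=\xi_j(H^2\lambda\rho_j)$. We show that
$$
H^2\lambda\rho_j>W\rho_{\ell_1}\quad\Longrightarrow\quad
\varphi_{j'}\ge\varphi_j/\cosh\theta\ \text{ for some }j'\in(j,\ell_1]. \tag{11}
$$
Let $\sigma=H^2\lambda\rho_j$ and $\beta=\varphi_j/\cosh\theta$. Let $j_1,j_2,j_3$ be the successive first indices with
$$
\rho_{j_1}<\rho_j/\lambda,\qquad \rho_{j_2}<\theta\rho_{j_1}/\lambda,\qquad \rho_{j_3}<\rho_{j_2}/\lambda .
$$
Each threshold is undershot by a factor of at most $H$. Since $\theta\rho_j/(H\lambda)^3\ge\sigma/W>\rho_{\ell_1}$, all three indices exist and $\sigma\le W\rho_{j_3}$. There are three cases.

1. Some step $i\in[j_1,j_2)$ is high for $\beta$. The claim at level $\beta/2$ gives $\xi_i(H\lambda\rho_i)\ge\beta/2$. The high step then gives $\varphi_{i+1}\ge\beta$.
2. We have $\xi_{j_2}(\sigma)\ge2\beta$. The claim gives $\varphi_{j_3}\ge\beta$.
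3. Neither holds. Then all $m$ active steps in $[j_1,j_2)$ are low, and $\cosh(3^m\theta)<2$, so $3^m<2/\theta$. By (10), $a_{j_1}\rho_{j_1}\le8\beta$ and $a_{j_2}\rho_{j_2}\ge\beta/H$. Hence $\rho_{j_1}/\rho_{j_2}\le16eH/\theta<\lambda/\theta$. This contradicts the choice of $j_2$.

This proves (11).

Finally let $m_0=M_{\ell_0}(\sqrt W\rho_{\ell_0})$. If $\sqrt W\rho_{\ell_0}\le W\rho_{\ell_1}$, the lemma follows from monotonicity. Otherwise, apply the claim at the first $j$ with $\rho_j<\rho_{\ell_0}/\lambda$. This is allowed because $\sqrt W\ge H\lambda$, and it gives $\varphi_j\ge m_0/2$.

Iterate (11) until $H^2\lambda\rho_j\le W\rho_{\ell_1}$. There are at most $L$ iterations, and $(\cosh\theta)^L\le\sqrt e$. Monotonicity now gives $\xi_{\ell_1}(W\rho_{\ell_1})\ge m_0/(2\sqrt e)$. The lemma follows from $a_{\ell_1}\le e\,3^\nu$. ∎

***Concluding the argument.***

**Proof of Proposition 7.** Put $K_0=H(1)$ and $H_0=H(K_0)$. We will choose an absolute constant $K>12H_0K_0$. Put $H=H(K)$ and $W=\omega/(4K)$. Suppose that $\omega>c_1\sqrt L$, where $c_1$ and $L_0$ are large enough in terms of $K$ for the size conditions in Lemmas 9 and 10.

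*Step 1: choosing two scales.* Let $y_*$ attain $\omega$. Lemma 9 with parameter $1$ gives an index $\ell_1\ge1$ with $\rho:=\rho_{\ell_1}\in[y_*,K_0y_*]$. Then $T(\rho)\ge\omega\rho/K_0$. Applying Lemma 9 with parameter $K_0$, together with Lemma 8(a), gives
$$
M_{\ell_1}(W\rho)\le H_0\rho. \tag{12}
$$
Let $y>\rho$ be the first point with $T(y)=\omega y/K$. Since $T$ is nondecreasing, $y/\rho\ge K/K_0$. By Lemma 9, condition (9) holds whenever $\rho_\ell\in[\rho,y]$.

*Step 2: growth of the early layers.* We show that
$$
r_{\ell_1}(y)\ge\rho\exp\Bigl(\frac{y}{240H_0\rho}\Bigr). \tag{13}
$$
If $y\le\sqrt W\rho$, this follows from (12) and Lemma 8(c),(d), with $\sigma=y/2$ and $m=H_0\rho$.

Otherwise, let $\ell_0<\ell_1$ be the last index with $\rho_{\ell_0}\ge y/\sqrt W$. Condition (9) at $\ell_0+1$ gives $\rho_{\ell_0}\le Hy/\sqrt W\le y/2$. Hence $m=M_{\ell_0}(y/2)$ lies in $[\rho_{\ell_0}/4,H\rho_{\ell_0}]$, and $y/m\ge\sqrt W/H^2\ge L^{1/4}$.

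Put $g_\ell=\log\bigl(r_\ell(y)/(12L\rho_\ell)\bigr)$. For large $L$, Lemma 8(c),(d) gives
$$
g_{\ell_0}\ge\frac y{12m}-\log(96L)\ge\frac y{24m}.
$$
By Lemma 8(d), $g_\ell$ never decreases and at least triples at each active step. Lemma 10 and (12) give $3^\nu\ge m/(10H_0\rho)$. Thus $g_{\ell_1}\ge y/(240H_0\rho)$, which proves (13).

*Step 3: growth of the remaining layers.* Let $T_1(Y)=\max_{|x|\le Y}\Phi_{\ell_1}(x)$. By (7) and Lemma 8(a),
$$
T_1(4\rho)\ge T(\rho)-3\rho\ge\omega\rho/(2K_0).
$$
By (6), $\Phi_{\ell_1}\le2\rho$ on $[-\rho/4,\rho/4]$. Apply (8) with $R=\rho$ and $\Lambda Y=\rho/4$. For $\tau=1/(4000K_0)$ it gives
$$
T_1(\tau\rho)\le2\rho+500\tau\omega\rho\le\omega\rho/(4K_0).
$$
Convexity in $\log Y$ and nonnegativity now yield $T_1(Y)\ge c_2\omega\rho\log(Y/(4\rho))$ for all $Y>0$. Here $c_2>0$ depends only on $K_0$.

Combining this with (6) and (13), we obtain
$$
\frac1K=\frac{T(y)}{\omega y}\ge c_2\Bigl(\frac1{240H_0}-\frac{\rho\log16}y\Bigr)\ge c_2\Bigl(\frac1{240H_0}-\frac{K_0\log16}K\Bigr).
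$$
The constants $c_2,H_0,K_0$ do not depend on $K$. A sufficiently large absolute $K$ makes this inequality false. ∎

### B.3 From growth to risk

**Proof of Theorem 1(a).** We may assume $\mathcal R\le1$. By appending zero steps, we may also assume that $L$ is large.

*Bounding the filter.* The filter $q$ has degree at most $3^L$. Let $\sigma\ge1$. By Markov's inequality, $|q|$ is at least half its maximum over $[-\sigma,\sigma]$ on a subinterval of $[0,\sigma]$ of length $\sigma9^{-L}/2$. Applying Lemma 4 on the right half of this subinterval gives
$$
\log\max_{[-\sigma,\sigma]}|q|\le b\sigma+O(L). \tag{14}
$$

*Ruling out cancellation.* Let $p$ have degree at most $3^L$, and let $Y>0$. Again, $|p|$ is at least half its maximum over $[-Y,Y]$ on an interval of length $Y9^{-L}/2$. By three-point interpolation, any quadratic attains on that interval at least $c\,81^{-L}$ times its maximum modulus over $[-Y,Y]$. Hence, for an absolute $c'>0$,
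$$
\max_{[-Y,Y]}|(1-\gamma x^2)p(x)|\ge c'\,81^{-L}(1+|\gamma|Y^2)\max_{[-Y,Y]}|p| .
$$
Apply this successively to the factors of (1). At stage $\ell$, view the remaining product as a polynomial in $x_\ell$ and take $Y=M_\ell(\sigma)$. Since $f_\ell$ maps $[-M_\ell,M_\ell]$ onto $[-M_{\ell+1},M_{\ell+1}]$, we get
$$
\sum_{\ell<L}\log\bigl(1+|\gamma_\ell|M_\ell(\sigma)^2\bigr)\le\log\max_{[-\sigma,\sigma]}|q|+O(L^2).
$$
With (14), this shows that $\Phi(t)\le b|t|+L^3$ on $\mathbb R$.

*Reducing the degree.* The polynomials $b\,x_\ell(z/b)$ satisfy (1) with steps $\eta_\ell/b^2$ and $\gamma_\ell/b^2$. Proposition 7 therefore gives $|q(z)|\le\exp(c_1L^{7/2})$ for $|z|\le R:=L^3/b$.

Let $q_N$ be the Taylor polynomial of $q$ of order $N=\lceil c_1L^{7/2}\rceil+L$. Cauchy's estimates give $|q-q_N|\le e^{-L}$ on $[-R/e,R/e]$. Put $\delta=R/(eN)\asymp L^{-1/2}$. Then $\delta\log N\le1$ for large $L$.

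Let $w$ be the weight of Lemma 5 with $p=2$. Both $q$ and $q_N$ are even, and $\int_\delta^\infty w\le\delta$. Since $\psi$ is increasing, Lemmas 4 and 5 give
$$
\mathcal R\gtrsim\frac{\psi(\delta)}\delta\int_\delta^{N\delta}q^2w
\ge\frac{\psi(\delta)}\delta\Bigl(\frac12\int_\delta^{N\delta}q_N^2w-\delta e^{-2L}\Bigr)\gtrsim\psi(\delta).\qquad∎
$$

**Proof of Theorem 2(a).** Let $\delta\in(1/(2L),1/L]$ be a power of two. For each $g_0=2^{-j}\in[\delta,1]$, put $h_0=\delta/g_0$. Consider the box in which the entries of the last row of $\tilde C$ lie in $[g_0,2g_0)$, those of the last column of $\tilde B$ lie in $[h_0,2h_0)$, and all others lie in $[0,1]$. These boxes are disjoint and have volume $g_0^{n'}h_0^{d'}$.

For $\delta\le|t|\le1$, take $g=\max(g_0,|t|)$ and $h=|t|/g$. For $|t|>1$, take $g=h=\sqrt{|t|}$. In both cases $g/g_0$ and $h/h_0$ lie in $[1,|t|/\delta]$. By Lemma 3, the density of $(\sigma,\tilde B,\tilde C)$ on the box is
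$$
\gtrsim\Delta_t\,g_0^{d-n'}h_0^{n-d'}\delta^{-s}(\delta/|t|)^{n'+d'+s}e^{-b|t|}.
$$

Fix $P,Q,\tilde B,\tilde C$ and $\sigma_1,\dots,\sigma_{s-1}$. The prompt is then affine in $t$, so $\hat D_{11}$ is a polynomial in $t$ of degree at most $3^L$. The target is a constant plus $\zeta/t$, where $\zeta=\tilde B_{1s}\tilde C_{s1}\ge\delta$. Thus
$$
D_{11}-\hat D_{11}=(\zeta/t)\,q_0(t),\qquad q_0(0)=1,\qquad \deg q_0\le3^L+1 .
$$
Moreover, $|\sigma_i^2-t^2|\gtrsim(\delta/t)^2(1-t^2/\sigma_i^2)^2$ for $|t|\ge\delta$. Apply Lemma 5 to $q_0(t)\prod_{i<s}(1-t^2/\sigma_i^2)$, with $N=3^L+2s$ and $p=n'+d'+3s$.

After integrating over the fixed variables, the box contributes $\gtrsim g_0^dh_0^n\delta^{1-s}$ to the risk. Summing over $g_0$ gives $\mathcal R\gtrsim\psi(\delta)$. ∎

***Comment on bounded prompts.*** In the region used in both proofs, $\|A\|_2\le1$ exactly when $|t|\le1$. The weight in Lemma 5 discounts $|t|>1$ by $e^{-1/\delta}$. Each proof therefore gives
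$$
\mathbb E\bigl[\|\hat D-D\|_F^2\,\mathbf 1_{\|A\|_2\le1}\bigr]+e^{-1/\delta}\mathcal R\gtrsim\psi(\delta)
$$
for its own value of $\delta$, provided $\mathcal R\le1$. For large $L$ the second term is negligible, which proves the statement in §5.2.
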